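# When Do Two Neurons Select the Same Orientation? Noise Sensitivity of the Monopolist Game

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Neurons in one column of the visual cortex prefer nearly the same orientation [HW62]. Von der Malsburg [Mal73] showed by simulation how orientation preference can develop from random stimuli. Watanabe and Yamazaki [WY98] reduced his mechanism, for one neuron, to the "monopolist game", in which $n$ orientations compete for a fixed total of synaptic weight. They proved that under von der Malsburg's rule one orientation takes everything with probability 1. Later work on this game and its variants [DWY98, ATVW01, Bac07] asks whether a monopolist emerges and how long this takes.

Here we ask whether the choice of the monopolist is *reproducible*. Two neurons start from the same weights and are shown the same stimuli, but each of them misses each stimulus independently with probability $\varepsilon$. What is the probability $P_=$ that they select the same orientation?

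We answer this for von der Malsburg's rule in the monopolist game, with equal initial weights that are at least as large as one increment. We prove that

$$c\,n^{-\alpha}\le P_=\le C\,n^{-\alpha},\qquad \alpha=\frac{\arccos(1-\varepsilon)}{\pi-\arccos(1-\varepsilon)},$$

where $c$ and $C$ are positive absolute constants. We also prove that, as $n\to\infty$, the neurons agree with probability tending to 1 if and only if $\varepsilon\ln^2n\to0$. Neither statement depends on the size of the increment, so slower learning does not help.

This is a question of noise sensitivity in the sense of Benjamini, Kalai and Schramm [BKS99]. A natural benchmark is plurality, which selects the most frequent orientation in a long run of fixed length. For fixed $\varepsilon$, its agreement probability is $n^{-\varepsilon/(2-\varepsilon)+o(1)}$ [KKMO07]. (Inputs are resampled there rather than missed, but the Gaussian limit is the same.) Since $\alpha\sim\sqrt{2\varepsilon}/\pi$ for small $\varepsilon$, selection by bankruptcy is much more fragile than selection by counting. At $\varepsilon=0.01$ the two exponents are about $0.047$ and $0.005$.

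The closest earlier result that we know concerns two players. For $n=2$, the diffusion limit of our model is the sticky Brownian rounding of Abbasi-Zadeh et al. [ABG+18], who computed its disagreement probability by conformal mapping. Our exponent comes from Brownian motion in a wedge [Spi58]. The idea of transferring such an exponent to a random walk, by a harmonic function and strong approximation, is taken from Denisov and Wachtel [DW15].

Those results do not cover a game with many interacting players. Here one bankruptcy changes what every survivor pays, so one discrepancy between the two neurons can cause others. We control this interaction uniformly in $\varepsilon$ and $n$.

## 2 Von der Malsburg's Rule in the Monopolist Game

We first recall the game of [WY98], taking the increment $c_{\rm inc}$ as the unit of money.

**Rule**

Each of $n\ge2$ players starts with wealth $x\ge1$, and we put $W=nx$. Each stimulus names a uniformly random player. If he is bankrupt, nothing happens. Otherwise he receives 1, and each of the $k$ survivors, including him, pays $1/k$. The last survivor is the *monopolist*.

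We declare a player bankrupt as soon as his wealth is at most 0. The winner of that step is still paid in full.

**Bookkeeping**

We freeze the wealth $w_i$ of a bankrupt player at its last, nonpositive value. This does not affect the play, and it keeps $\sum_iw_i=W$. Let $o_i\ge0$ be the final debt of player $i$. A player who goes bankrupt among $k$ survivors owes less than $1/k$. Hence

$$\sum_io_i\le\sum_{k=2}^n\frac1k\le\ln n,\qquad -1\le w_i\le 2W. \tag{1}$$

## 3 Our Mathematical Model: Twin Games

**Twin Games**

Let $0<\varepsilon<1$. Two games are run on one sequence of stimuli, and each game misses each stimulus independently with probability $\varepsilon$. Primes denote quantities of the second game. We write $P_=$ for the probability that the two monopolists coincide.

Given the stimuli, the two monopolists are independent and identically distributed. Thus $P_=\ge1/n$.

**Continuous Time**

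Only the order of the stimuli matters, so we present them at the times of a Poisson process of rate $n/(1-\varepsilon)$. Each player then has three Poisson processes of wins. Those seen by both games have rate $\rho=1-\varepsilon$, and those seen by only the first game, or only the second, have rate $\varepsilon$ each. All $3n$ processes are independent. The numbers $N_i(t)$ and $N_i'(t)$ of wins seen by the two games are Poisson processes of rate 1.

Let $D(t)$ be the total amount paid so far by a survivor. Up to and including the moment of his bankruptcy, player $i$ has wealth

$$w_i(t)=x+N_i(t)-D(t). \tag{2}$$

We write $\langle M\rangle$ for the predictable quadratic variation of a martingale $M$. The following are martingales for the joint history of the two games.

* The wealth $w_i$. Its jumps are at most 1 in size, and $\langle w_i\rangle$ grows at rate $(1-1/k)^2+(k-1)/k^2=1-1/k$ while $i$ survives.
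* The process $D(t)-t$. Its jumps are $1/k$, and its quadratic variation grows at rate $1/k$.
* The difference $X_i=N_i-N_i'$, with $\langle X_i\rangle_t=2\varepsilon t$.

**Notation**

Put $\theta=\arccos(-\rho)$, $p=\pi/\theta\in(1,2)$ and $\alpha=p-1$. Since $\pi-\theta=2\arcsin\sqrt{\varepsilon/2}$, we have

$$\sqrt{2\varepsilon}/\pi\le\alpha\le\sqrt\varepsilon. \tag{3}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $x$ or $\varepsilon$.

## 4 Analysis of Twin Games

We rely on three standard facts.

**Proposition 4.1.** Let $M$ be a locally square integrable martingale with $M(0)=0$ and $\langle M\rangle$ continuous.

(a) [SW86, Appendix B] If its jumps are at most $s$ in size and $\langle M\rangle\le s^2$, then $\Pr\{\sup|M|\ge\lambda s\}\le4e^{-\lambda/2}$ for $\lambda>0$.

(b) [RY99, IV.4.7] For a finite stopping time $\sigma$, we have $\mathrm E|M(\sigma)|\le3\,\mathrm E\langle M\rangle_\sigma^{1/2}$.

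(c) [KMT75; EK86, Section 7.5] A Poisson process $N$ of rate 1 can be coupled with a standard Brownian motion $B$ so that, for $T\ge1$ and $y>0$,
$$\Pr\Big\{\sup_{t\le T}|N(t)-t-B(t)|>C\ln T+y\Big\}\le Ce^{-cy}.$$

**Basic Estimates**

For a current survivor $i$, put $\tilde w_i=w_i+\mathrm E[o_i\mid\text{past}]$. By (1), these numbers sum to at most $W+\ln n\le2W$.

**Lemma 4.2.** Condition on the past at a finite stopping time. Let $i$ be a survivor, $y\ge1$ and $2\le r\le n$.

(a) The probability that $w_i\ge y$ now or later is at most $\tilde w_i/y$.

(b) The expected further time during which $k\ge r$ is at most $CW^2/r^2$.

(c) The expected further time during which $k\ge r$ and $i$ survives is at most $C\tilde w_iW/r$.

**Proof.** The process $w_i+\mathrm E[o_i\mid\text{past}]$ is a nonnegative martingale, which gives (a).

Restart the clock, and let $\tau$ be the first time that $w_i\notin(0,y)$ or $k=1$. If $w_i\ge y$ initially, then $\tau=0$. Otherwise,
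$$\tfrac12\mathrm E\tau\le\mathrm E\,w_i(\tau)^2\le(y+1)\,\mathrm E|w_i(\tau)|\le4y\tilde w_i.$$
Together with (a), this shows that, with probability at most $9\tilde w_i/y$, player $i$ survives at time $y^2$ and $k(y^2)\ge2$. Summing over $i$ gives $\Pr\{k(y^2)\ge r\}\le18W/(ry)$.

Take $y=36W/r$. The last bound is then $1/2$ from every state, so the expectation in (b) is at most $2y^2$. The expectation in (c) is at most $\mathrm E\tau+(\tilde w_i/y)\,2y^2\le10y\tilde w_i$. $\square$

Call player 1 *$y$-strong* if, in each of the two games, he is the monopolist or has wealth at least $y$.

**Lemma 4.3.** There is an absolute constant $c_0>0$ with the following property. If player 1 is $y$-strong, where $y\ge1$, then with conditional probability at least $c_0$ he is $2y$-strong after a further time $4y^2$.

**Proof.** For the first $y^2/100$ units of time, multiply the rates of his three Poisson processes by $1+\mu$, where $\mu=10^4/y$. The likelihood ratio has second moment $\exp((1+\varepsilon)\mu^2y^2/100)\le C$. By Cauchy–Schwarz, it suffices to show that under the new law he succeeds in each game with probability at least $0.95$.

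Consider one game, and regard its stimuli as the original ones together with $\Pi$ extra wins of player 1. Here $\Pi$ is Poisson with mean $100y$. The original stimuli change $w_1$ by a martingale $M$ with $\langle M\rangle_t\le t$. Each extra win adds at least $1/2$, unless he is bankrupt or already the monopolist.

By the inequalities of Doob and Chebyshev, the events
$$\sup_{t\le y^2/100}|M|<y,\qquad\sup_{t\le4y^2}|M|<20y,\qquad\Pi\ge42y$$
fail with probabilities at most $0.01$, $0.01$ and $0.03$. If all three hold, he survives the initial period. For the rest of the time he is the monopolist or has at least $y-20y+21y=2y$. $\square$

**Brownian Motion in a Wedge**

Let $B=(B_1,B_2)$ be a pair of standard Brownian motions with correlation $\rho$. Put $Q=(0,\infty)^2$ and $\mathbf 1=(1,1)$. The linear map
$$\zeta(u,v)=\frac{u+v}{\sqrt{4-2\varepsilon}}+\mathrm i\,\frac{u-v}{\sqrt{2\varepsilon}}$$
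sends $B$ to a standard planar Brownian motion, and $Q$ to the wedge $|\arg\zeta|<\theta/2$. Its inverse is given by $u,v=|\zeta|\sin(\theta/2\pm\arg\zeta)$.

Define $h=\operatorname{Re}\zeta^p$ on $Q$ and $h=0$ elsewhere. This function is continuous. It is nondecreasing in $u$ and in $v$, because these directions correspond to $e^{\pm\mathrm i\theta/2}$, and $|\arg(\zeta^{p-1}e^{\pm\mathrm i\theta/2})|\le\pi/2$ in the wedge.

With $\beta=\theta/2-|\arg\zeta|$, we have $\min(u,v)=|\zeta|\sin\beta$ and $h=|\zeta|^p\sin p\beta$. Also $\sin\beta\le\sin p\beta\le2\sin\beta$, and $\max(u,v)\le|\zeta|\le C\varepsilon^{-1/2}\max(u,v)$. By (3), $\varepsilon^{-\alpha/2}$ is bounded. Hence on $Q$,

$$\min(u,v)\max(u,v)^\alpha\le\min(u,v)|\zeta|^\alpha\le h(u,v)\le C\min(u,v)\max(u,v)^\alpha. \tag{4}$$

**Lemma 4.4.** Let $z\in Q$, and let $\tau$ be the exit time of $z+B$ from $Q$. For $s>0$ and $|b|\le6s$,
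$$\Pr\{\tau>s^2\}\le\frac{Ch(z)}{s^p},\qquad
\Big|\mathrm E\big[h(z+B(s^2)+b\mathbf 1);\,\tau>s^2\big]-h(z)\Big|\le\frac{C|b|}{s}\,h(z).$$

**Proof.** By scaling, take $s=1$. The process $h(z+B(t\wedge\tau))$ is a martingale. A shift by $b\mathbf 1$ changes $h$ by at most $C|b|(1+|\zeta|^\alpha)$, since $|\zeta(\mathbf 1)|\le\sqrt2$. Thus both claims follow from

$$\mathrm E\big[1+|\zeta(z+B(1))|^\alpha;\,\tau>1\big]\le Ch(z). \tag{5}$$

Write $z=(u,v)$ with $u\le v$, say, and put $a=|\zeta(z)|$.

Suppose $a\ge1$. The event $\tau>1$ implies the event $F$ that $u+B_1>0$ on $[0,1]$. We have $\Pr F\le u$ and $\mathrm E[u+B_1(1);F]=u$, so $\mathrm E[|B_1(1)|;F]\le2u$. Now $B_1$ is one component of the planar motion $\zeta(B)$, and the orthogonal component is independent of $F$. Since $|\zeta(z+B(1))|^\alpha\le a^\alpha+1+|\zeta(B(1))|$, the left side of (5) is at most $Cua^\alpha\le Ch(z)$.

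Suppose $a<1$. Measure angles from one side of the wedge. At time 1, the killed motion has the classical transition density [BS97]
$$\frac2\theta\,e^{-(a^2+\bar a^2)/2}\sum_{l\ge1}I_{lp}(a\bar a)\sin(lp\beta)\sin(lp\bar\beta)$$
from the point with polar coordinates $(a,\beta)$ to $(\bar a,\bar\beta)$. The bounds $I_\lambda(y)\le(y/2)^\lambda e^y/\Gamma(\lambda+1)$ and $y^\lambda\le\Gamma(\lambda+1)e^y$ give $I_{lp}(a\bar a)\le2^{-l}a^pe^{2\bar a}$. Also $|\sin lp\beta|\le l\sin p\beta$. So the density is at most $Ch(z)e^{2\bar a-\bar a^2/2}$, and (5) follows. $\square$

**The Agreement Exponent**

**Theorem 4.5.** For all $n\ge2$, $x\ge1$ and $0<\varepsilon<1$,
$$c\,n^{-\alpha}\le P_=\le C\,n^{-\alpha}.$$

**Proof.** Since $1/n\le P_=\le1$, we may assume that $n$ exceeds a large absolute constant. By symmetry, we must show that player 1 wins both games with probability of order $n^{-p}$.

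*Step 1: epochs.* Put
$$s_j=2^jx,\qquad\kappa_j=W/s_j=n2^{-j},\qquad R_j=s_j\kappa_j^{1/4}.$$
Let $J$ be the largest $j$ with $\kappa_j\ge256$. Divide time into epochs $1,2,\dots$, where epoch $j$ has length $s_j^2$.

Call epoch $j$ *regular* if, throughout it and in both games, all wealths are at most $R_j$ and $D(t)-t$ stays within $s_j\kappa_j^{-1/4}$ of its value at the start of the epoch. Let $G_j$ be the event that epochs $1,\dots,j$ are regular. We claim that, on $G_{j-1}$ and for $j\le J$,

$$\Pr\{\text{epoch $j$ is irregular}\mid\text{past}\}\le C\exp(-c\kappa_j^{1/8}). \tag{6}$$

By Lemma 4.2(a), a survivor $i$ has wealth at least $s_j$ at some time in the epoch with probability at most $\tilde w_i/s_j$. At the first such time, his wealth is at most $\max(R_{j-1},s_j+1)\le0.6R_j$. By Proposition 4.1(a), he then gains a further $0.4R_j$ within the epoch with probability at most $4\exp(-\kappa_j^{1/4}/5)$. So, in one game, some wealth exceeds $R_j$ with probability at most $8\kappa_j\exp(-\kappa_j^{1/4}/5)$.

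Until that happens, $k\ge W/R_j=\kappa_j^{3/4}$. Apply Proposition 4.1(a) to the stopped increment of $D(t)-t$, with $s=s_j\kappa_j^{-3/8}$ and $\lambda=\kappa_j^{1/8}$. This proves (6).

*Step 2: coupling.* Let $Z_j$ be the value of $(w_1,w_1')$ at the end of epoch $j$, and let $Z_0=x\mathbf 1$. Apply Proposition 4.1(c) to the three Poisson processes of player 1 in epoch $j$. This gives a copy of $B$ that stays within $s_j^{3/4}$, in each coordinate, of the compensated increments of $(N_1,N_1')$. The coupling fails with probability at most $C\exp(-cs_j^{3/4})$. Both $B$ and the failure event are independent of the past.

Put
$$\eta_j=s_j^{-1/4}+\kappa_j^{-1/4},\qquad b_j=\eta_js_j.$$
Then $\sum_{j\le J}\eta_j\le C$, and $b_{j+1}\le3\eta_js_j\le6s_j$ for $j\le J$.

Suppose that the epoch is regular and the coupling succeeds. By (2), up to and including its exit from $Q$, the pair $(w_1,w_1')$ satisfies, coordinatewise,

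$$Z_{j-1}+B-b_j\mathbf 1\le(w_1,w_1')\le Z_{j-1}+B+b_j\mathbf 1. \tag{7}$$

By (4) and Proposition 4.1(a), both $h(Z_j+b_{j+1}\mathbf 1)$ and $h(Z_{j-1}+B(s_j^2))$ have second moment at most $Cs_j^4$. By Cauchy–Schwarz, failure of the coupling contributes at most $C\exp(-cs_j^{3/4})$ to their expectations.

*Step 3: upper bound.* Let
$$H_j=G_j\cap\{Z_j\in Q\},\qquad U_j=\mathrm E[h(Z_j+b_{j+1}\mathbf 1);H_j].$$
Use (7), the monotonicity of $h$, and Lemma 4.4 with $z=Z_{j-1}+b_j\mathbf 1$. We obtain
$$U_j\le(1+C\eta_j)U_{j-1}+Ce^{-cs_j^{3/4}},\qquad
\Pr H_j\le Cs_j^{-p}U_{j-1}+Ce^{-cs_j^{3/4}}.$$
Since $U_0\le Cx^p$ and $x\ge1$, it follows that $U_j\le Cx^p$ and

$$\Pr H_j\le C2^{-jp}=Cn^{-p}\kappa_j^p\qquad(0\le j\le J). \tag{8}$$

If player 1 wins both games, then either $H_J$ holds, or for some $j\le J$ the event $H_{j-1}$ holds and epoch $j$ is irregular. By (6) and (8), this has probability at most
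$$Cn^{-p}\Big(\kappa_J^p+\sum_{j\le J}\kappa_j^p\,e^{-c\kappa_j^{1/8}}\Big)\le Cn^{-p}.$$

*Step 4: lower bound.* Let $L_j=\mathrm E[h(Z_j-b_{j+1}\mathbf 1);G_j]$. By (6), (8) and conditional Cauchy–Schwarz,
$$\mathrm E\big[h(Z_{j-1}+B(s_j^2));\,H_{j-1},\ \text{epoch $j$ irregular}\big]
\le C2^{-jp}R_j^p\,e^{-c\kappa_j^{1/8}}\le Cx^pe^{-c\kappa_j^{1/8}}.$$
Now use (7) and Lemma 4.4 with $z=Z_{j-1}-b_j\mathbf 1$, whenever this point lies in $Q$. We obtain

$$L_j\ge(1-C\eta_j)L_{j-1}-Cx^p\big(e^{-c\kappa_j^{1/8}}+e^{-cs_j^{3/4}}\big). \tag{9}$$

We apply (9) for $j_0<j\le J_1:=J-j_0$. Over this range, the terms $C\eta_j$ sum to at most $C2^{-j_0/4}$, and the subtracted errors sum to at most $Cx^p\exp(-c2^{j_0/8})$. Fix an absolute constant $j_0$ so large that these sums are at most $1/2$ and $c_0^{j_0}x^p/8$ respectively, and that $\eta_{j_0+1}\le1/4$ for large $n$.

By Lemma 4.3, player 1 is $s_{j_0}$-strong at the end of epoch $j_0$ with probability at least $c_0^{j_0}$. For large $n$, (6) shows that $G_{j_0}$ fails with probability at most $c_0^{j_0}/2$. On $G_{j_0}$, neither game has ended. Since $s_{j_0}-b_{j_0+1}\ge x$, (4) gives $L_{j_0}\ge c_0^{j_0}x^p/2$. Hence $L_{J_1}\ge c_0^{j_0}x^p/8$.

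For any $\delta>0$, (1), (4) and (8) now give
$$cx^p\le\mathrm E[h(Z_{J_1});H_{J_1}]\le C\delta W^pn^{-p}+CW^p\Pr\{Z_{J_1}\ge\delta W\mathbf 1\}.$$
Since $W^pn^{-p}=x^p$, a small absolute constant $\delta$ yields $\Pr\{Z_{J_1}\ge\delta W\mathbf 1\}\ge cn^{-p}$. For large $n$ we have $\delta W\ge1$. A bounded number of applications of Lemma 4.3 then makes player 1 $4W$-strong with conditional probability at least $c$. By (1), he is then the monopolist of both games. $\square$

**Small Noise**

Theorem 4.5 does not show that $P_=$ is ever close to 1. For that, we must show that a discrepancy between the two sets of survivors usually dies out, although it can create new ones.

**Theorem 4.6.** For all $n\ge2$, $x\ge1$ and $0<\varepsilon<1$,
$$1-P_=\le C\nu^{1/12},\qquad\text{where }\nu=\big(\sqrt\varepsilon+1/W\big)\ln n.$$

**Proof.** We may assume $\nu\le1$.

*Step 1: the wealth outside the common survivors.* Let $S$ be the set of players who survive in both games, and let $m=|S|$. The monopolists differ exactly when $m$ reaches 0.

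We split each stimulus into a *payment*, which updates the wealths, and zero or more *removals*, which delete the newly bankrupt players from $S$ one at a time in order of index. *Removal $r$* takes $m$ from $r$ to $r-1$. Let it occur at time $\sigma_r$ and delete player $i_r$. Before time $\sigma_r$, both games have at least $r$ survivors.

Define
$$A=2\nu W+\sum_{i\notin S}w_i,\qquad A'=2\nu W+\sum_{i\notin S}w_i'.$$
Both are bounded, and by (1) both are always at least $\nu W$.

The changes of $A$ and $A'$ at payments are martingale increments. *The two changes never have opposite signs.* Indeed, a stimulus naming a member of $S$ cannot increase either quantity, and any other stimulus affects at most one game.

If $d_1$ players survive in the first game only, the payments contribute to the quadratic variation of $A$ at rate $d_1(m/k)^2+m(d_1/k)^2\le d_1$. By the sign property, they contribute to that of $A-A'$ at rate at most $d$, where $d$ is the number of players who survive in exactly one game.

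By (2), $w_i-w_i'-X_i$ is the same for all $i\in S$. By conservation of wealth, $\sum_{i\in S}(w_i-w_i')=A'-A$. Hence, just before removal $r$,

$$g_r:=w_{i_r}-w_{i_r}'=\frac{A'-A}{r}+e_r,\qquad\text{where }e_r=X_{i_r}-\frac1r\sum_{i\in S}X_i. \tag{10}$$

At least one of $w_{i_r}$ and $w'_{i_r}$ is nonpositive. So the removal increases $A$ by at most $g_r^+$ and $A'$ by at most $g_r^-$.

*Step 2: the total noise.* We have $e_1=0$, and we claim that

$$\sum_{r=2}^n\mathrm E|e_r|\le C\sqrt\varepsilon\,W\ln n\le C\nu W. \tag{11}$$

Let $\lambda_i$ be the minimum of $\sigma_2$ and the time at which $i$ leaves $S$. The times $\lambda_i$ are, in some order, $\sigma_n,\dots,\sigma_3,\sigma_2,\sigma_2$. By Proposition 4.1(b) and Lemma 4.2(b),
$$\sum_{r\ge2}\mathrm E|X_{i_r}(\sigma_r)|\le\sum_i\mathrm E|X_i(\lambda_i)|
\le C\sqrt\varepsilon\sum_{r\ge2}\mathrm E\sqrt{\sigma_r}\le C\sqrt\varepsilon\sum_{r=2}^n\frac Wr.$$
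By Cauchy–Schwarz and Lemma 4.2(c), the average in (10) has second moment at most
$$\frac1r\sum_i\mathrm EX_i(\lambda_i\wedge\sigma_r)^2=\frac{2\varepsilon}r\sum_i\mathrm E(\lambda_i\wedge\sigma_r)\le\frac{C\varepsilon W^2}{r^2}.$$
Summing the square roots over $r$ proves (11).

*Step 3: many common survivors.* Put $r_0=\min(n,\lceil1/\nu\rceil)$. We show that

$$\mathrm E(A+A')\le C\nu W\quad\text{at the moment when $m$ first equals $r_0$.} \tag{12}$$

This is clear if $r_0=n$, so assume $r_0<n$. By Step 1, it suffices to bound the finite number
$$V=\ln n+\sum_{r>r_0}\mathrm E|g_r|.$$

Let $r>r_0$. A player deleted at removal $l>r$ survives in at most one game, where his wealth is at most $|g_l|$. Apply Lemma 4.2(c) to him at time $\sigma_l$, sum over $l$, and bound the debts by (1). This gives
$$\mathrm E\int_0^{\sigma_r}d(t)\,dt\le CVW/r.$$

The ratio $(A-A')/m$ starts at 0. By (10), removal $l$ changes it by exactly $e_l/(l-1)$. Its changes at payments up to time $\sigma_r$ form a martingale whose quadratic variation grows at rate at most $d/r^2$. Using (10) again, we get
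$$\mathrm E|g_r|\le\mathrm E|e_r|+\sum_{l>r}\frac{\mathrm E|e_l|}{l-1}+C\sqrt{VW}\,r^{-3/2}.$$
Summing over $r>r_0$ and using (11),
$$V\le C\nu W+C\sqrt{VW/r_0}\le C\nu W+C\sqrt{V\nu W}.$$
Hence $V\le C\nu W$, which proves (12).

*Step 4: few common survivors.* Define a Euclidean norm and a potential by
$$\|(a,a')\|^2=a^2+\tfrac53aa'+a'^2,\qquad\Psi(z)=\|z\|^{1/2}.$$
The potential is increasing in each coordinate on $Q$.

First consider payments. With $z\cdot\xi$ denoting the inner product of this norm, the second derivative of $\Psi$ at $z$ in direction $\xi$ is
$$\tfrac14\|z\|^{-7/2}\big(2\|z\|^2\|\xi\|^2-3(z\cdot\xi)^2\big).$$
The cosine of the angle between the coordinate axes is $5/6$. So if $z\in Q$ and the coordinates of $\xi$ do not have opposite signs, then $(z\cdot\xi)^2\ge\frac{25}{36}\|z\|^2\|\xi\|^2$. Since $25/36>2/3$, the function $\Psi$ is concave along every possible payment. Thus $\Psi(A,A')$ is a bounded supermartingale between removals.

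Next consider removal $r$, and suppose $A\ge A'$, the other case being symmetric. By Step 1, the new pair is coordinatewise at most
$$\Big(A,\;A'+\frac{A-A'}r\Big)+|e_r|\mathbf 1.$$
Since $(A-A')(\frac56A+A')\le\frac56\|(A,A')\|^2$, the first term has squared norm at most
$$\Big(1+\frac5{3r}+\frac1{r^2}\Big)\|(A,A')\|^2.$$
Its norm is also at least $\nu W$. Therefore
$$\Psi_{\rm after}\le\exp\Big(\frac5{12r}+\frac1{4r^2}\Big)\Psi_{\rm before}+\frac{|e_r|}{\sqrt{\nu W}}.$$

Stop when $m=0$ or both games have ended. Iterating over $r=r_0,\dots,1$ and using (11) and (12), we obtain
$$\mathrm E\Psi_{\rm final}\le Cr_0^{5/12}\sqrt{\nu W}\le C\nu^{1/12}\sqrt W.$$
If $m$ reaches 0, then $A,A'\ge W$, and so $\Psi_{\rm final}\ge\sqrt W$. Markov's inequality completes the proof. $\square$

**The Threshold**

**Theorem 4.7.** Let $n\to\infty$, with $x\ge1$ and $\varepsilon\in(0,1)$ depending on $n$ in any way. Then
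$$P_=\to1\iff\varepsilon\ln^2n\to0,\qquad\qquad P_=\to0\iff\varepsilon\ln^2n\to\infty.$$

**Proof.** The second equivalence follows from Theorem 4.5 and (3). If $\varepsilon\ln^2n\to0$, then $P_=\to1$ by Theorem 4.6, since $W\ge n$.

It remains to consider a subsequence on which $\varepsilon\ln^2n\ge\delta>0$. Write $P(\rho)$ for $P_=$ as a function of $\rho$. The wins of the second game arise from those of the first by keeping each with probability $\rho$ and adding independent Poisson processes of rate $1-\rho$. For such a pair, Mehler's formula [LPS16] states that
$$\mathrm E f(N)f(N')=\sum_{j\ge0}\rho^j\,\mathrm E\big[f^{(j)}(N)^2\big],$$
where $f^{(j)}$ is the $j$th chaos component of a square integrable $f$.

Apply this to the indicator that player $i$ is the monopolist, and sum over $i$. We get $P(\rho)=\sum_ja_j\rho^j$ with $a_j\ge0$ and $\sum_ja_j=1$. By Jensen's inequality, $P(\rho)^l\le P(\rho^l)$ for every integer $l\ge1$.

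Now $1-\rho^l\ge\frac12\min(l\varepsilon,1)$. So, for a fixed $l$ depending only on $\delta$, Theorem 4.5 and (3) give $P(\rho^l)\le1/2$ for large $n$. Hence $P_=\le2^{-1/l}<1$ eventually along the subsequence. $\square$

## Conclusion

Under von der Malsburg's rule a monopolist always emerges, but with many players his identity is sensitive to a small fraction of the stimuli. For equal initial wealth of at least one increment, two games that independently miss a fraction $\varepsilon$ of a common sequence agree with probability of order $n^{-\alpha}$. Agreement is lost when $\varepsilon$ passes the scale $1/\ln^2n$, however small the increment is. Within this model, common input with a fixed positive miss rate therefore cannot align two neurons as the number of orientations grows.

Our constants are far too weak to say anything numerical about the nine orientations of [Mal73]. We have not determined whether $P_=$ has a limit when $\varepsilon\ln^2n$ tends to a positive constant, and we do not claim that the exponent $1/12$ is optimal. The same questions can be asked for the semi local rule of [WY98].
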